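# Horizon-Free Convergence of Off-policy Multi-step Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy multi-step algorithms are used because they seem to propagate value faster than Q-learning. Yet their general guarantees of convergence to an optimal policy, including that of Kozuno et al. (2021) for Peng's Q($\lambda$), are no faster than value iteration, whose iteration count grows with the horizon $H=1/(1-\gamma)$. We prove that *the horizon can be removed*. In any finite MDP with normalized values, $K$ multi-step updates under a fixed behavior policy, with traces of second moment at most one, yield a policy within $O((1+D)/K)$ of every competitor. Here $D$ is the KL divergence of the competitor's trajectories from the behavior policy's. This rate is optimal up to a factor $\ln K$, even among algorithms that change their behavior policy. A non-conservative return in the style of Peng's attains it with logarithmic overhead, whereas Retrace and the other standard returns need $\Omega(\sqrt{DH})$ iterations. We also determine exactly which traces are safe for policy evaluation.

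## 1. Introduction

A one-step backup moves reward information by one transition, so value iteration needs about $H$ sequential updates. Multi-step returns are meant to shorten this chain. Off-policy, *conservative* methods such as Retrace cut traces to stay safe (Munos et al., 2016). *Non-conservative* methods, such as Peng's Q($\lambda$) (PQL; Peng & Williams, 1996) and Harutyunyan's Q($\lambda$) (HQL; Harutyunyan et al., 2016), keep them.

Kozuno et al. (2021) asked why non-conservative methods work well. They showed that PQL with a fixed behavior policy converges quickly to a biased limit. They also showed that it finds an optimal policy when the behavior policy tracks the greedy one, but at a rate no better than $\gamma^K$. The control guarantees of Munos et al. (2016) and Daley et al. (2023) have the same factor $\gamma$. These results show that multi-step control can be sound. They leave open whether it is provably faster than value iteration, and whether cutting traces has a provable cost.

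We answer both questions by replacing the horizon with a measure $D$ of off-policyness. Our contributions are:

- A convergence rate for off-policy control that depends on neither the horizon nor the size of the MDP (Theorems 3 and 4).
- A non-conservative implementation that multiplies no importance ratios along trajectories (Theorem 5).
- Lower bounds showing that standard returns are polynomially slower, and that our rate is nearly optimal (Theorems 6 and 7).
- A necessary and sufficient condition for a trace to be safe in policy evaluation (Theorem 2).

**Table 1.** Worst-case number of iterations needed to come within $1/5$ of every policy with divergence at most $D$, for $100\le D\le H$. Except in the last row, the behavior policy is fixed and the output is greedy. All rows but the first are results of this paper.

| Algorithm | Traces | Iterations |
|---|---|---|
| Value iteration | $0$ | $\Theta(H)$ |
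| PQL, Watkins' Q($\lambda$), Tree-backup, $\alpha$-trace, C-trace, uncorrected $n$-step | $\le1$ | $\Omega(\sqrt{DH})$ |
| Retrace with annealed Boltzmann targets | $\le1$ | $\Theta(\sqrt{DH})$ |
| Peng-style return of Section 5.3 | $\le1$, action-independent | $O(D\ln H)$ |
| Hellinger trace of Section 3.3 | second moment $\le1$ | $O(D)$ |
| Any learner of Section 6.2 | arbitrary | $\Omega(D/\ln D)$ |

## 2. Notation and Definitions

**MDPs.** We consider finite sets $\mathbf X$ and $\mathbf A$ of states and actions, a transition kernel $\mathcal P$, a reward function $r$, and a discount $\gamma\in[0,1)$. We write $H:=1/(1-\gamma)$. The value functions $V^\pi,Q^\pi,Q^*$ are defined as usual, and inequalities between functions are pointwise. We assume
$$r\ge0,\qquad Q^*\le1 .$$
Shifting and rescaling rewards puts any MDP in this form. A goal-reaching task already has it for every $\gamma$. The behavior policy $\mu$ is known and gives every action positive probability.

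**Operators.** For weights $b(a|x)$, not necessarily probabilities, let $b[Q](x):=\sum_a b(a|x)Q(x,a)$. Let $(\mathcal PV)(x,a):=\sum_y\mathcal P(y|x,a)V(y)$ and $\mathcal P^bQ:=\mathcal P(b[Q])$. The Bellman operators are $\mathcal T^\pi Q:=r+\gamma\mathcal P^\pi Q$ and $\mathcal TQ:=r+\gamma\mathcal P\max_aQ$. All norms are sup norms.

**Degree of Off-policyness.** We regard $\mathrm{KL}(\pi\|\mu)$ and the squared Hellinger distance $h(\pi,\mu):=\sum_a(\sqrt{\pi(a|\cdot)}-\sqrt{\mu(a|\cdot)})^2$ as functions of the state. Define
$$D^\pi(x):=\mathbb E\Big[\sum_{t\ge0}\gamma^t\,\mathrm{KL}(\pi\|\mu)(X_t)\,\Big|\,X_0=x,\pi\Big].$$
This is the KL divergence between the trajectory laws of $\pi$ and $\mu$ when episodes end with probability $1-\gamma$ after each step. For uniform $\mu$, it stays bounded as $H\to\infty$ if $\pi$ overrides $\mu$ at only a few steps. It also stays bounded if $\pi$ changes all action probabilities by a relative amount $O(H^{-1/2})$. Either change can improve the value by a constant.

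## 3. Multi-step Algorithms and Operators

### 3.1. General Retrace

For a target policy $\pi$ and a trace $c:\mathbf X\times\mathbf A\to[0,\infty)$, the general Retrace operator of Munos et al. (2016) is
$$\mathcal R^{c,\pi}Q:=Q+(\mathcal I-\gamma\mathcal P^{c\mu})^{-1}(\mathcal T^\pi Q-Q).$$
We absorb $\lambda$ into $c$ and write $\rho:=\pi/\mu$. Retrace uses $c=\min\{1,\rho\}$, and HQL uses $c=\lambda$. PQL uses $c=\lambda$ with target $\lambda\mu+(1-\lambda)\pi_Q$, where $\pi_Q$ is greedy. Kozuno et al. (2021, Section 3) review the remaining algorithms of Table 1.

### 3.2. Control with Annealed Boltzmann Targets

For a temperature $\tau>0$, let $\mathcal T_\tau Q:=r+\gamma\mathcal P(\tau\ln\mu[e^{Q/\tau}])$ be the soft Bellman operator (Fox et al., 2016). Given non-increasing temperatures $\tau_k>0$, put
$$\pi_k\propto\mu e^{Q_k/\tau_k},\qquad \rho_k:=\pi_k/\mu,\qquad V_k:=\tau_k\ln\mu[e^{Q_k/\tau_k}].$$
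We analyze the following algorithm, started at $Q_0=0$:
$$\hat Q_k:=Q_k+(\mathcal I-\gamma\mathcal P^{c_k\mu})^{-1}(\mathcal T_{\tau_k}Q_k-Q_k),\qquad Q_{k+1}:=\max\{Q_k,\hat Q_k+\varepsilon_k\}.\tag{1}$$
Here $\varepsilon_k$ is the update error. The maximum is a safeguard against errors, as in Sidford et al. (2018), and is inactive in the exact case. The value $\hat Q_k(X_0,A_0)$ is the mean, over trajectories of $\mu$, of
$$Q_k(X_0,A_0)+\sum_{t\ge0}\gamma^t\Big(\prod_{u=1}^tc_k(X_u,A_u)\Big)\big(r(X_t,A_t)+\gamma V_k(X_{t+1})-Q_k(X_t,A_t)\big).$$

### 3.3. Hellinger Traces

For $\kappa,\omega\ge0$, we call the traces **$(\kappa,\omega)$-admissible** if, for every $k$,
$$0\le c_k\le\rho_k\qquad\text{and}\qquad 1-\mu[c_k]\le\kappa\,h(\pi_k,\mu)+\omega .$$
The quantity $1-\mu[c_k]$ is the rate at which the trace is cut. Retrace cuts at the total variation distance between $\pi_k$ and $\mu$. The *Hellinger trace*
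$$c_k:=\bar\rho_k\min\Big\{1,\frac{\mu[\bar\rho_k]}{\mu[\bar\rho_k^2]}\Big\},\qquad\bar\rho_k:=\min\{\rho_k,2\},\tag{2}$$
can cut quadratically less often.

**Lemma 1.** *The trace (2) is $(6,0)$-admissible and satisfies $\mu[c_k^2]\le\mu[c_k]\le1$. The trace $\min\{1,\rho_k\}$ is $(\kappa,1/(4\kappa))$-admissible for every $\kappa>0$.*

*Proof.* See Appendix A.

In particular, every product of Hellinger traces has second moment at most one, however long the trajectory is.

## 4. Conservative and Non-conservative Traces

A trace is conservative if $0\le c\le\rho$. This suffices for policy evaluation (Munos et al., 2016). Daley et al. (2023) extended the condition to history-dependent traces and asked whether it is necessary. For per-decision traces, the exact condition is weaker.

**Theorem 2.** *With the conventions $0/0=0$ and $u/0=\infty$ for $u>0$, consider the condition*
$$\mu[c^2/\rho]\le\mu[c].\tag{3}$$

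1. *If (3) holds at every state, then $(\mathcal R^{c,\pi})^kQ\to Q^\pi$ for every $Q$, every transition kernel and every $\gamma<1$.*
2. *Suppose a triple $(\pi(\cdot|x),\mu(\cdot|x),c(x,\cdot))$ violates (3). Then there are a finite deterministic MDP with this triple at every state, a discount $\gamma<1$, and a $Q$ whose iterates are unbounded.*

*Proof.* See Appendix B.

For positive $\pi$, conservative traces form the box $|2c/\rho-1|\le1$. Condition (3) is the ball $\pi[(2c/\rho-1)^2]\le1$ circumscribing that box.

For HQL, (3) reads $\lambda\le1/(1+\chi^2(\mu\|\pi))$. The earlier sufficient condition $\lambda<(1-\gamma)/(\gamma\|\pi-\mu\|_1)$ of Harutyunyan et al. (2016) forces $\lambda\to0$ as $\gamma\to1$. Theorem 2 shows that a trace can ignore the action taken and still be cut at only a quadratic rate. Section 5.3 exploits this in control.

## 5. Theoretical Analysis of Multi-step Control

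### 5.1. Horizon-free Convergence with a Fixed Behavior Policy

The following is our main result.

**Theorem 3.** *Run (1) with $(\kappa,\omega)$-admissible traces and $\tau_k=(40\kappa+20)/(k+1)$. Let $K\ge1$, assume $\|\varepsilon_k\|\le1/(6HK)$ for $k<K$, and let $\hat\pi_K$ be greedy for $Q_K$. Then, for every policy $\pi$ and state $x$,*
$$V^\pi(x)-V^{\hat\pi_K}(x)\le\frac{6+(100\kappa+40)D^\pi(x)+10\omega H}{K}.$$
*In particular, the Hellinger trace gives*
$$V^\pi(x)-V^{\hat\pi_K}(x)\le\frac{6+640\,D^\pi(x)}{K}.\tag{4}$$

*Proof.* See Appendix C.

The values in (4) are unregularized. The algorithm need not know $\pi$, $D^\pi$ or $K$, and no mixing assumption is made. Taking $\pi$ optimal shows that the exact algorithm has no asymptotic bias, although $\mu$ never changes. The horizon enters only through the accuracy required of each update.

For Retrace, choosing $\kappa=\sqrt{H/D}$ gives loss at most $(6+40D+103\sqrt{DH})/K$ against policies with $D^\pi(x)\le D$.

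To see why $D^\pi$ appears, follow a trajectory of $\pi$. Each cut forces a bootstrap, which costs one iteration. Cuts occur at a rate of order at most $\mathrm{KL}(\pi\|\mu)+\mathrm{KL}(\pi\|\pi_k)$. The first term sums to $D^\pi$. The second pays for itself, because the soft backup exceeds the regularized backup of $\pi$ by $\tau_k\mathrm{KL}(\pi\|\pi_k)$. The main difficulty is that updates propagate along $\pi_k$ rather than $\pi$. The proof handles this with a concave function of the update.

**Comparison with Earlier Rates.** Rowland et al. (2020) and Ok et al. (2026) study when multi-step operators contract faster than $\gamma$ in policy evaluation. Kozuno et al. (2021) obtain a faster control rate, but only against mixtures $\lambda\mu+(1-\lambda)\pi$. The global bounds of Agarwal et al. (2021) and Cen et al. (2022) for natural policy gradient and soft policy iteration grow with $H$, even with exact on-policy evaluation. Johnson et al. (2023) show that the $\gamma$-rate of policy mirror descent is tight in the worst case. This is consistent with (4), since $D^\pi$ can be of order $H$ or larger.

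The closest horizon-free result we know is the $1/(K+1)$ bound of Chen & Goldberg (2018) for optimal stopping, obtained by a different, dual method. For controlled diffusions, Kerimkulov et al. (2020) give rates for policy iteration in continuous time, with model-dependent constants.

### 5.2. Linear Convergence in the Exact Case

When the off-policyness of an optimal policy has a known bound, it takes the place of $H$ in the classical linear rate.

**Theorem 4.** *Suppose $\|D^{\pi_*}\|\le D$ for some optimal $\pi_*$, and let $L:=\lceil4+(48\kappa+16)D\rceil$. Run (1) without errors, with $(\kappa,0)$-admissible traces and $\tau_k=(16\kappa+8)2^{-\lfloor k/L\rfloor}/L$. Then*
$$\|Q^*-Q_K\|\le2^{-\lfloor K/L\rfloor}.$$

*Proof.* See Appendix C.

### 5.3. A Non-conservative Implementation

The Hellinger trace can exceed one. We now compute the same update with traces in $[0,1]$ that do not depend on the action. Let $c_k$ be given by (2), let $\lambda_k:=\mu[c_k]$, and set $Q^{(0)}:=Q_k$. Define $Q^{(i+1)}(X_0,A_0)$ as the mean under $\mu$ of the return $G_0$, where
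$$G_t=r(X_t,A_t)+\gamma\big(\lambda_k(X_{t+1})G_{t+1}+B_i(X_{t+1})\big),\tag{5}$$
$$B_i:=V_k-\mu[c_kQ_k]+\mu[(c_k-\lambda_k)Q^{(i)}].$$
This is Peng's recursion with a state-dependent $\lambda$, and with $B_i$ in place of $(1-\lambda)\max_aQ$. Importance ratios appear only inside averages over the actions at one state.

**Theorem 5.** *Let $I:=\lceil2\log_2(24H^3K)\rceil$ and $\tau_k=260/(k+1)$. If $Q_{k+1}:=\max\{Q_k,Q^{(I)}\}$ for each $k<K$, then (4) holds.*

*Proof.* See Appendix D.

The scheme evaluates $O(K\ln(2HK))$ returns in total.

## 6. Lower Bounds

### 6.1. The Cost of Standard Returns

Call a sequence with $Q_0=0$ *interpolating* if, for each $k$, there are weights $0\le b_k\le\mu$ such that
$$r\le Q_{k+1}\le\max\Big\{M_k,\ (\mathcal I-\gamma\mathcal P^{b_k})^{-1}\Big(r+\gamma\mathcal P\big((1-b_k[1])\max_aM_k\big)\Big)\Big\},$$
where $M_k:=\max_{i\le k}Q_i$. Such an update follows part of the behavior policy's mass, and bootstraps the rest from at most the greedy value.

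This class contains general Retrace with any target policies and any $c_k\le\min\{1,\rho_k\}$. It therefore contains Watkins' Q($\lambda$), Tree-backup, $\alpha$-trace and C-trace. It contains PQL, which is conservative relative to its own mixture target. It also contains the exact version of (1) with Retrace's trace.

**Theorem 6.** *Let $K\ge1$ and $D>0$, and suppose $n:=\lceil2K+3\sqrt H\rceil\le H/2$. There are a two-action MDP with uniform $\mu$, a state $x_0$, and a policy $\pi$ with $D^\pi(x_0)\le D$, such that every interpolating sequence satisfies*
$$V^\pi(x_0)-V^{\hat\pi_K}(x_0)\ge\frac14\min\Big\{1,\frac{DH}{3n^2}\Big\}.$$
*The same holds for uncorrected multi-step returns of any length, started at zero.*

*Proof.* See Appendix E.

Together, Theorems 5 and 6 give the following separation for $100\le D\le H$.

> **With a fixed behavior policy and per-decision traces at most one, conservative returns need $\Omega(\sqrt{DH})$ iterations, while a non-conservative return needs $O(D\ln H)$.**

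The return (5) escapes the lower bound because $B_i$ can exceed $(1-\lambda_k)$ times the greedy value.

### 6.2. A Limit for All Multi-step Methods

A *$K$-round learner* knows everything except the transition kernel. In each round it makes up to $m$ queries. A query consists of a possibly history-dependent policy $\nu$ and a function $F$ of the trajectory with $|F|\le B$. The answer is any table within $\varepsilon$ of
$$(x,a)\mapsto\mathbb E[F\mid X_0=x,A_0=a,\nu].$$
After $K$ rounds, the learner outputs a policy $\hat\pi$. Its choices are deterministic functions of the earlier answers.

This is a version of the statistical query model (Kearns, 1998). It allows arbitrary behavior policy updates and arbitrary bounded returns. Episodes in our hard instances end within $K+3$ steps, so the targets of (1) are bounded there.

**Theorem 7.** *Fix $K,m\ge1$ and $B,\varepsilon,D>0$. Let $L:=K+2$ and suppose $H\ge2L$. There are $\mathbf X,\mathbf A,r,\mu,x_0$ with the following property. For every $K$-round learner, there are a kernel, valid answers, and a policy $\pi$ with $D^\pi(x_0)\le D$, such that*
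$$V^\pi(x_0)-V^{\hat\pi}(x_0)\ge\frac14\min\Big\{1,\frac{D}{L\ln(4L)}\Big\}.$$

*Proof.* See Appendix F.

Thus, for $D\ge1$, (4) is optimal up to a logarithm among bounds that do not depend on the size of the MDP. In this worst-case sense, updating the behavior policy gains at most that logarithm.

## 7. Conclusion

The number of sequential updates needed for control is governed by the divergence of a good policy from the behavior policy. One-step backups need order $H$ updates. Standard multi-step returns need at least order $\sqrt{DH}$. Traces cut at the squared Hellinger distance need order $D$, which is nearly the best possible.

Our analysis concerns expected updates with sup-norm errors. It does not give a horizon-free sample complexity, and unlike PQL our algorithms need to know $\mu$. We have not optimized the constants or run experiments. It remains open whether the logarithms in Theorems 5 and 7 can be removed, and whether (4) extends to errors measured under the behavior distribution.

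## A. Preliminaries and a Proof of Lemma 1

We use the following standard facts.

**(F1)** $\sqrt h$ is a metric, $h\le\mathrm{KL}$, and the total variation distance is at most $\sqrt h$.

**(F2)** For distributions $\pi$ and $p>0$, the Gibbs inequality gives $\ln p[e^f]\ge\pi[f]-\mathrm{KL}(\pi\|p)$, with equality for $\pi\propto pe^f$. Direct substitution also gives, for every $\pi$,
$$V_k=\pi[Q_k]-\tau_k\mathrm{KL}(\pi\|\mu)+\tau_k\mathrm{KL}(\pi\|\pi_k).$$

**(F3)** By (F2), $\tau\ln\mu[e^{Q/\tau}]=\max_\pi\{\pi[Q]-\tau\mathrm{KL}(\pi\|\mu)\}$. Hence $\mathcal T_\tau Q$ is monotone in $Q$, non-increasing in $\tau$, and at most $\mathcal TQ$. Moreover,
$$\mathcal T_{\tau_k}Q\ge\mathcal T_{\tau_k}Q_k+\gamma\mathcal P^{\pi_k}(Q-Q_k).$$

**(F4)** If $b\ge0$ and $b[1]\le1$, then $(\mathcal I-\gamma\mathcal P^b)^{-1}$ is monotone and has norm at most $H$.

**Proof of Lemma 1.** We drop the index $k$ and note that $h:=h(\pi,\mu)=\mu[(\sqrt\rho-1)^2]$. Definition (2) gives $c\le\rho$ and $\mu[c^2]\le\mu[c]\le1$.

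If the minimum in (2) equals one, then $1-\mu[c]=\mu[(\rho-2)_+]\le2h$, because $2(\sqrt\rho-1)^2-(\rho-2)=(\sqrt\rho-2)^2\ge0$. Otherwise,
$$1-\mu[c]=1-\frac{\mu[\bar\rho]^2}{\mu[\bar\rho^2]}=\min_{t}\mu[(1-t\bar\rho)^2]\le\mu[(1-\bar\rho)^2]\le6h .$$
The last step uses $|1-\bar\rho|\le(1+\sqrt2)|1-\sqrt{\bar\rho}|\le(1+\sqrt2)|1-\sqrt\rho|$.

For Retrace, $1-\mu[c]$ is the total variation distance, which is at most $\sqrt h\le\kappa h+1/(4\kappa)$. ∎

## B. A Proof of Theorem 2 (Safe Traces)

Tang et al. (2020) relate the iterates of HQL to a power series. We bound a series of this kind in the complex plane.

**Lemma 8.** *Let $b\ge0$, let $\nu$ be real weights, and let $R>0$. Suppose $\sum_a|b(a|x)+z\nu(a|x)|\le1$ for all $x$ and all complex $|z|\le R$. Then $\mathcal A:=(\mathcal I-\gamma\mathcal P^b)^{-1}\gamma\mathcal P^\nu$ has spectral radius less than $1/R$, and $\|\mathcal A^i\|\le2HR^{-i}$.*

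*Proof.* For $|z|\le R$ we have $\|\gamma\mathcal P^{b+z\nu}\|\le\gamma$. Therefore
$$(\mathcal I-z\mathcal A)^{-1}=(\mathcal I-\gamma\mathcal P^{b+z\nu})^{-1}(\mathcal I-\gamma\mathcal P^b)$$
exists and has norm at most $2H$ on the closed disc. This bounds the spectral radius. Cauchy's estimate for the coefficients of $\sum_iz^i\mathcal A^i$ gives the second claim. ∎

Put $b=c\mu$ and $\nu=\pi-b$. Then $\mathcal R^{c,\pi}Q-Q^\pi=\mathcal A(Q-Q^\pi)$, and (3) reads $\sum_ab^2/\pi\le\sum_ab$. For $|z|=1$,
$$|b+z\nu|^2=\pi^2-|1-z|^2\,b(\pi-b).\tag{6}$$

**Sufficiency.** Under (3), $b$ vanishes wherever $\pi$ does. By Cauchy–Schwarz and (6), for $|z|=1$,
$$\Big(\sum_a|b+z\nu|\Big)^2\le\sum_{a:\pi>0}\frac{|b+z\nu|^2}{\pi}=1-|1-z|^2\Big(\sum_ab-\sum_a\frac{b^2}\pi\Big)\le1 .$$
Convexity in $z$ extends this to $|z|\le1$. Lemma 8 shows that $\mathcal A$ has spectral radius less than one.

**Necessity.** Let $S(z):=\sum_a|b+z\nu|$. We first find $z_0$ with $|z_0|=1$ and $S(z_0)>\max\{1,S(0)\}$.

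If $S(0)>1$, take $z_0=-1$, since $S(-1)\ge2S(0)-1$. Otherwise, use (6) to view $S$ on the unit circle as a function of $t=|1-z|^2$. It equals one at $t=0$, where its right derivative is $\frac12(\sum_ab^2/\pi-\sum_ab)\in(0,\infty]$. So a small $t>0$ works.

Choose $\gamma<1$ with $\gamma S(0)<1<\gamma S(z_0)$. By continuity, $\gamma S(z)=1$ for some $0<|z|<1$. Choose unit complex numbers $u_a$ with $\gamma\sum_a(b(a)+z\nu(a))u_a=1$. Then
$$\Lambda(u):=\frac{\gamma\sum_a\nu(a)u_a}{1-\gamma\sum_ab(a)u_a}=\frac1z .$$
The function $\Lambda$ is continuous on unit vectors of this kind, because $\gamma S(0)<1$. We may therefore perturb $u$ so that $u_a=\zeta^{n_a}$ for a primitive $N$-th root of unity $\zeta$, while keeping $|\Lambda(u)|>1$.

Take $\mathbf X=\mathbb Z_N$ and zero rewards, and let action $a$ lead from $x$ to $x+n_a$. The function $E(x,a)=\zeta^{x+n_a}$ satisfies $\mathcal P^wE=(\sum_aw(a)u_a)E$ for $w\in\{b,\nu\}$. Thus $\mathcal AE=\Lambda(u)E$, and the real or the imaginary part of $E$ has unbounded iterates. ∎

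## C. Proofs of Theorems 3 and 4 (Horizon-free Convergence)

Throughout, the traces are $(\kappa,\omega)$-admissible, $b_k:=c_k\mu\le\pi_k$, and $\|\varepsilon_k\|\le\varepsilon$ for $k<K$. We first show that the iterates are approximate lower bounds.

**Lemma 9.** *For $k\le K$, we have $Q_k\le\mathcal T_{\tau_k}Q_k+2\varepsilon$. Consequently, $0\le Q_k\le Q^{\hat\pi_k}+2H\varepsilon$.*

*Proof.* For $k=0$, the first claim follows from $r\ge0$. Assume it for $k$, and let $\Delta:=Q_{k+1}-Q_k\ge0$. Since $\hat Q_k-Q_k\le\Delta+\varepsilon$, (F3) gives
$$\hat Q_k=\mathcal T_{\tau_k}Q_k+\gamma\mathcal P^{b_k}(\hat Q_k-Q_k)\le\mathcal T_{\tau_k}Q_k+\gamma\mathcal P^{\pi_k}\Delta+\varepsilon\le\mathcal T_{\tau_k}Q_{k+1}+\varepsilon .$$
Also $Q_k\le\mathcal T_{\tau_k}Q_{k+1}+2\varepsilon$ by monotonicity. As $\mathcal T_{\tau_k}\le\mathcal T_{\tau_{k+1}}$, both terms of the maximum in (1) are at most $\mathcal T_{\tau_{k+1}}Q_{k+1}+2\varepsilon$. This completes the induction.

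For the second claim, iterate $Q_k\le\mathcal TQ_k+2\varepsilon=\mathcal T^{\hat\pi_k}Q_k+2\varepsilon$. ∎

The next lemma is the core of the analysis. We extrapolate each iterate by a concave function of its update, and apply a maximum principle to a lower envelope of these extrapolations. The logarithmic transform is in the spirit of changes of variable used for quadratic backward equations (Kobylanski, 2000).

**Lemma 10.** *Fix $0\le j<K$ and $\eta>0$, and put $\sigma:=2\eta+6H\varepsilon$. Suppose $(8\kappa+4)\sigma\le\tau_k\le\bar\tau$ for $j\le k<K$. If a policy $\pi$ satisfies $Q^\pi\le Q_j+(K-j)\eta$, then*
$$Q_K\ge Q^\pi-(\bar\tau+4\kappa\sigma)\,\gamma\mathcal PD^\pi-2\sigma\omega H-\sigma .$$

*Proof.* Define the penalty $p:=(\bar\tau+4\kappa\sigma)\mathrm{KL}(\pi\|\mu)+2\sigma\omega$, and let $Z$ solve $Z=r+\gamma\mathcal P(\pi[Z]-p)$. Since $D^\pi=\mathrm{KL}(\pi\|\mu)+\gamma\pi[\mathcal PD^\pi]$,
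$$Z=Q^\pi-(\bar\tau+4\kappa\sigma)\gamma\mathcal PD^\pi-2\sigma\omega\gamma H\le Q^\pi .$$
It suffices to prove $Q_K\ge Z-\sigma$.

**Step 1: the envelope.** Let
$$d_k:=(\mathcal I-\gamma\mathcal P^{b_k})^{-1}(\mathcal T_{\tau_k}Q_k-Q_k+2\varepsilon).$$
By Lemma 9 and (F4), we have $d_k\ge0$ and
$$d_k\ge\gamma\mathcal P^{b_k}d_k,\qquad Q_k+d_k\ge r+\gamma\mathcal P(V_k+b_k[d_k]),\qquad Q_{k+1}\ge Q_k+d_k-3H\varepsilon .\tag{7}$$

For $u\ge0$, put $\varphi_k(u):=\frac{\tau_k}2\ln(1+4u/\tau_k)$. Let $g_k$ equal $\varphi_k$ on $[0,\tau_k/4]$ and continue along its tangent afterwards. That tangent has slope one. Thus $g_k$ is concave, $g_k(0)=0$, $1\le g_k'\le2$, and $g_k\ge\varphi_k$. Define
$$W_k:=Q_k+g_k(d_k),\qquad W:=\min\Big\{Z,\ \min_{j\le k<K}\big(W_k+(K-k)\eta\big)\Big\},\qquad U_k:=W-(K-k)\eta .$$
By construction, $W_k\ge U_k$ for $j\le k<K$.

**Step 2: the iterates follow the envelope.** We claim that
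$$Q_k\ge U_k-\sigma\qquad(j\le k\le K).\tag{8}$$
For $k=j$, this follows from $W\le Q^\pi\le Q_j+(K-j)\eta$. If it holds for $k$, then (7) and $g_k(u)\le2u$ give
$$Q_{k+1}\ge\tfrac12(Q_k+W_k)-3H\varepsilon\ge U_k-\tfrac\sigma2-3H\varepsilon=U_{k+1}-\sigma .$$
In particular, $Q_K\ge W-\sigma$. It remains to prove $W=Z$.

**Step 3: a one-step inequality under $\pi$.** Fix $j\le k<K$, and write $\tau,b,d,g,\varphi$ without the index. The function $\psi(u):=g(u)-u$ is concave and non-decreasing, with $\psi(0)=0$. The first inequality in (7) and Jensen's inequality give $\psi(d)\ge\gamma\mathcal P\psi(b[d])$. Adding the second inequality in (7) yields
$$W_k\ge r+\gamma\mathcal P\big(V_k+g(b[d])\big).\tag{9}$$

Write $b=s\pi_k$ with $0\le s\le1$. The Gibbs inequality and the bound $\varphi(sd)\ge s\varphi(d)$ give
$$g(b[d])\ge\frac\tau2\ln\pi_k\big[1+4sd/\tau\big]\ge\pi[s\varphi(d)]-\frac\tau2\mathrm{KL}(\pi\|\pi_k).$$
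Together with the identity in (F2), this gives
$$V_k+g(b[d])\ge\pi[Q_k+s\varphi(d)]-\tau\mathrm{KL}(\pi\|\mu)+\frac\tau2\mathrm{KL}(\pi\|\pi_k).\tag{10}$$

Next, $Q_k+\varphi(d)\ge U_k$ at every state-action pair. Where $d\le\tau/4$, the left side equals $W_k$. Elsewhere, $\varphi(d)\ge\frac\tau2\ln2\ge\sigma$ because $\tau\ge4\sigma$, and (8) applies. Using (8) once more,
$$Q_k+s\varphi(d)=s\big(Q_k+\varphi(d)\big)+(1-s)Q_k\ge U_k-\sigma(1-s).\tag{11}$$

We now bound $\pi[1-s]$. For each action, $\pi\le2\pi_k+2(\sqrt\pi-\sqrt{\pi_k})^2$. Also $\pi_k[1-s]=1-\mu[c_k]$ and $h(\pi_k,\mu)\le2h(\pi,\pi_k)+2h(\pi,\mu)$. Admissibility and (F1) therefore give
$$\pi[1-s]\le2\kappa h(\pi_k,\mu)+2\omega+2h(\pi,\pi_k)\le(4\kappa+2)\mathrm{KL}(\pi\|\pi_k)+4\kappa\mathrm{KL}(\pi\|\mu)+2\omega .\tag{12}$$

Substitute (11) and (12) into (10). The coefficient of $\mathrm{KL}(\pi\|\pi_k)$ is $\tau/2-(4\kappa+2)\sigma\ge0$, so $V_k+g(b[d])\ge\pi[U_k]-p$. By (9) and $\gamma\le1$,
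$$W_k+(K-k)\eta\ge r+\gamma\mathcal P(\pi[W]-p).\tag{13}$$

**Step 4: the maximum principle.** We have $Z-W\ge0$. At each state-action pair, either $W=Z$, or $W$ equals the left side of (13) for some $k$. In the latter case, $Z-W\le\gamma\mathcal P^\pi(Z-W)$ at that pair. Hence $\|Z-W\|\le\gamma\|Z-W\|$, so $W=Z$. ∎

**Proof of Theorem 3.** Apply Lemma 10 with $j=\lfloor K/2\rfloor$, $\eta=2/K$ and $\varepsilon=1/(6HK)$, so that $\sigma=5/K$. For $j\le k<K$,
$$(8\kappa+4)\sigma=\frac{40\kappa+20}{K}\le\tau_k\le\frac{80\kappa+40}{K}=:\bar\tau .$$
Every policy satisfies $Q^\pi\le1\le Q_j+(K-j)\eta$. By Lemma 9 and greediness,
$$V^{\hat\pi_K}\ge\max_aQ_K-2H\varepsilon\ge\pi[Q_K]-\frac1{3K}.$$
Insert the bound of Lemma 10, and use $\gamma\pi[\mathcal PD^\pi]\le D^\pi$ and $\bar\tau+4\kappa\sigma=(100\kappa+40)/K$. Lemma 1 then gives (4). ∎

**Proof of Theorem 4.** The iterates are non-decreasing and, by Lemma 9, at most $Q^*$. So it suffices to show $Q^*-Q_{iL}\le2^{-i}$, which holds for $i=0$.

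Assume it for $i$. Apply Lemma 10 to $\pi_*$ between iterations $iL$ and $(i+1)L$, with $\eta=2^{-i}/L$. Then $\sigma=2\eta$, and $\tau_k=(8\kappa+4)\sigma$ throughout this block. Therefore
$$Q^*-Q_{(i+1)L}\le\frac{2^{1-i}}{L}\big(1+(12\kappa+4)D\big)\le2^{-i-1}.\qquad∎$$

## D. A Proof of Theorem 5 (The Peng-style Return)

We show by induction on $k$ that $\varepsilon_k:=Q^{(I)}-\hat Q_k$ has norm at most $1/(6HK)$. Theorem 3 then applies.

Put $b:=\lambda_k\mu$ and $\nu:=(c_k-\lambda_k)\mu$. Taking expectations in (5) gives
$$Q^{(i+1)}=r+\gamma\mathcal P\big(V_k-\mu[c_kQ_k]\big)+\gamma\mathcal P^bQ^{(i+1)}+\gamma\mathcal P^\nu Q^{(i)} .$$
By (1), $\hat Q_k$ is a fixed point of this recursion. Hence $Q^{(i)}-\hat Q_k=\mathcal A^i(Q_k-\hat Q_k)$, with $\mathcal A$ as in Lemma 8.

We have $\mu[c_k-\lambda_k]=0$ and, by Lemma 1, $\mu[c_k^2]\le\lambda_k$. So for $|z|\le\sqrt2$,
$$\Big(\sum_a|b+z\nu|\Big)^2\le\mu\big[|\lambda_k+z(c_k-\lambda_k)|^2\big]\le\lambda_k^2+2(\lambda_k-\lambda_k^2)\le1 .$$
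Lemma 8 gives $\|\mathcal A^i\|\le2H2^{-i/2}$.

By the induction hypothesis and Lemma 9, $0\le Q_k\le Q^*+1/3$. Thus $Q_k$ and $\mathcal T_{\tau_k}Q_k$ both take values in $[0,2]$, and $\|Q_k-\hat Q_k\|\le2H$. It follows that $\|\varepsilon_k\|\le4H^22^{-I/2}\le1/(6HK)$. ∎

## E. A Proof of Theorem 6 (Standard Returns)

**The MDP.** The actions are $\pm1$. The states are $x_0$, a gate $x_1$, positions $y\in\mathbb Z$ with $|y|<n$, and an absorbing state $\bot$. Unspecified rewards are zero.

- From $x_0$, the agent reaches $x_1$ with probability $p:=\min\{1,DH/(3n^2)\}$, and $\bot$ otherwise.
- At $x_1$, action $-1$ pays $1/8$ and leads to $\bot$. Action $+1$ leads to position $0$.
- At position $y$, action $a$ leads to $y+a$. If $|y+a|=n$, it instead pays $1$ and leads to $\bot$.

**The greedy policy refuses the walk.** Let $\theta:=H^{-1/2}$ and $f(y):=\cosh(\theta y)/\cosh(\theta n)$. Define
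$$F_k(y,a):=e^{2\theta k}f(y+a),\qquad F_k(x_1,+1):=e^{2\theta k}f(0),\qquad F_k(\bot,\cdot):=0 .$$
This set of pairs is closed under transitions. On it, for any $0\le b\le\mu$, we claim that
$$r+\gamma\mathcal P\big(b[F_{k+1}]+(1-b[1])\max_aF_k\big)\le F_{k+1}.\tag{14}$$

The claim is immediate for pairs leading to $\bot$. Consider a pair leading to a position $y$. Since $\ln f$ is $\theta$-Lipschitz, $\max_aF_k(y,a)\le\min_aF_{k+1}(y,a)$. Since $\mu-b\ge0$ has mass $1-b[1]$, the left side of (14) is at most
$$\gamma\mu[F_{k+1}](y)=\gamma\cosh(\theta)\,e^{2\theta(k+1)}f(y).$$
Now $\gamma\cosh\theta\le e^{-\theta^2}e^{\theta^2/2}\le1$, which proves (14).

By (14), (F4) and induction, every interpolating sequence satisfies $Q_k\le F_k$ on these pairs. The cases $b=0$ and $b=\mu$ give $\mathcal TF_k\le F_{k+1}$ and $\mathcal T^\mu F_{k+1}\le F_{k+1}$. So the same bound holds for uncorrected returns $Q_{k+1}=(\mathcal T^\mu)^{l-1}\mathcal TQ_k$, which also satisfy $Q_{k+1}\ge r$. In either case,
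$$Q_K(x_1,+1)\le2e^{-\theta(n-2K)}\le2e^{-3}<\tfrac18\le Q_K(x_1,-1).$$
Hence $V^{\hat\pi_K}(x_0)=\gamma p/8$.

**A nearby policy succeeds.** Let $v:=2n/H\le1$. The policy $\pi$ chooses $+1$ at the gate, chooses $+1$ with probability $(1+v)/2$ at each position, and equals $\mu$ elsewhere.

Let $T$ be the length of the walk. Wald's identity gives $v\,\mathbb ET\le n$, so $\mathbb ET\le H/2$. Hence $V^\pi(x_1)=\mathbb E\gamma^T\ge1-\mathbb ET/H\ge1/2$. The KL divergence at each position is at most $v^2$. As $n^2\ge9H$,
$$D^\pi(x_0)\le p\,(\ln2+2n^2/H)\le3pn^2/H\le D .$$
Finally, $n\le H/2$ forces $H\ge36$, so the loss is at least $\frac38\gamma p\ge p/4$. ∎

## F. A Proof of Theorem 7 (All Multi-step Methods)

The construction reveals one layer per round. It is modeled on the sum-check protocol (Lund et al., 1992), in which a false claim has only a small chance of becoming true at each step.

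**The MDP.** Let $n:=4L$ and $p:=\min\{1,D/(L\ln n)\}$. There are $n$ actions, and $\mu$ is uniform. The states are $x_0$ (layer $0$), an absorbing state $\bot$, and layers $1,\dots,L$. Each of these layers has $N$ blocks of $n$ states, where $N$ is chosen below.

Each block has one *good* state, and its other states are *bad*. In layer $L$, the good state is the first of its block and pays $1$. All other rewards are zero, and layer $L$ leads to $\bot$. Each block in layers $1,\dots,L-1$ has an independent, uniformly random *label*, which specifies its good state and a *key* action.

A transition with parameter $q$ picks a uniform block of the next layer. It enters the good state with probability $q$, and otherwise a uniform bad state of the block. In layers $1,\dots,L-1$, the parameter is

- $q=1$ for the key at a good state;
- $q=0$ for any other action at a good state;
- $q=1/n$ at a bad state.

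From $x_0$, the agent makes a transition with $q=1$ with probability $p$, and otherwise moves to $\bot$.

Let $\pi$ play the key at good states of layers $1,\dots,L-1$, and follow $\mu$ elsewhere. Then $V^\pi(x_0)=p\gamma^L$ and $D^\pi(x_0)\le pL\ln n\le D$.

**Step 1: averaging hides the labels.** Fix $1\le\ell<L$ and condition on the labels of layers above $\ell$. Fix a query and a starting pair in a layer $i<\ell$. Let $Y_q$ be the value of the query when the first transition uses parameter $q$. We claim that the mean of $Y_q$ over the remaining labels does not depend on $q$.

Draw each remaining label when the trajectory enters its block. In layers $i+1,\dots,\ell$, the good position is uniform, so the state entered is uniform whether or not it is good. The key is independent of the trajectory so far and of the chosen action. The next state is therefore good with probability $1/n$, whether the current state is good or bad.

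Consequently, each state entered in layers $i+1,\dots,\ell+1$ is uniform given the preceding states and actions. From then on, only the conditioned labels matter. The averaged trajectory law does not depend on $q$, which proves the claim.

**Step 2: concentration.** Changing one label changes $Y_q$ by at most $2B/N$. Indeed, the two trajectories can be coupled to agree unless they visit that block, which has probability at most $1/N$.

McDiarmid's (1989) inequality states that a function of $M$ independent variables, each changing it by at most $\delta$, deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-2\varepsilon^2/(M\delta^2)}$. Here $M\le LN$, so
$$\Pr(|Y_q-\mathbb EY_q|>\varepsilon)\le2e^{-N\varepsilon^2/(2B^2L)}.$$

**Step 3: the answers.** In round $k=1,\dots,K$, let $\ell=L-k$. Return the exact value at $\bot$ and in layers $\ge\ell$. In earlier layers, return the common mean from Step 1.

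By induction, the queries of round $k$ depend only on labels above layer $L-k$, and its answers depend only on labels in layers $\ge L-k$. So Steps 1 and 2 apply in every round. In an earlier layer, the true value is $Y_q$ for some $q\in\{0,1/n,1\}$.

Take a union bound over at most $3Km|\mathbf X||\mathbf A|$ events. This number is linear in $N$. For large $N$, chosen independently of the learner, all answers are valid with probability greater than $1/2$.

**Step 4: the output.** The policy $\hat\pi$ depends only on labels in layers $\ge L-K=2$. By Step 1 with $\ell=1$, its state in layer $2$ is good with probability $1/n$, given that it enters the layers. A bad state is followed by a good one with probability $1/n$. So the final state is good with probability at most $(L-1)/n\le1/4$.

Thus $\mathbb EV^{\hat\pi}(x_0)\le p\gamma^L/4$. By Markov's inequality, $V^{\hat\pi}(x_0)\le p\gamma^L/2$ with probability at least $1/2$. Some choice of labels satisfies this and also makes all answers valid. Since $\gamma^L\ge1-L/H\ge1/2$, the loss for that choice is at least $p/4$. ∎
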